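# Sampling Limits of Self-Triggered Adaptive Control for Fully Actuated Power-Law Systems: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which sampling schedules permit global adaptive stabilization, in the sense of bounded states, for a class of discrete-time nonlinear systems with unknown parameters and bounded disturbances. The systems are fully actuated. At large states, the dynamics are locally expanding with growth exponent $a>1$, and the regressor has full column rank and growth exponent $b\le a$. Sampling intervals are bounded, and intermediate states are never measured. We give a scalar recursion, depending only on $a$, $b$ and the schedule, that decides stabilizability. The criterion is sufficient for the whole class. It is necessary in every dimension when $a>4/3$ and the nonlinearities are o-minimally definable and $C^1$ at large states, and for every $a>1$ when the system is scalar and monotone. For these systems we obtain the critical sampling period in closed form, and prove that periodic sampling is the worst schedule with a given average rate. Under a limit on the number of samples per time window, sampling in bursts is optimal among all self-triggering rules. If $b<4$, bursts of a fixed length stabilize the system at an arbitrarily low average rate.

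## I. Introduction

A self-triggered controller decides, whenever it receives a measurement, how long the plant will run before the next one [2]. It saves communication by replacing measurements with predictions. The achievable saving therefore depends on the quality of the model.

Self-triggered min-max model predictive control (MPC) accounts for a fixed uncertainty set [3], while adaptive MPC shrinks this set online [4]. Zhang, Liu and Shi [1] combined the two ideas for linearly parameterized nonlinear systems. They observed that aperiodic sampling removes the consecutive measurements on which the usual estimators rely, and they replaced the missing states by reachable sets. Their guarantees hold on a feasible set that is robust to the entire initial uncertainty, and the saving in communication is shown by simulation. This leaves a basic question: *how sparse can the measurements be before no adaptive controller can stabilize the plant?*

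When every state is measured, the limits of adaptive feedback are well studied. Guo [5] proved that a scalar plant with one unknown coefficient and growth $|x|^b$ is stabilizable exactly when $b<4$. Li and Xie [6] obtained the same threshold for bounded disturbances. Polynomial criteria cover several parameters [7], [8]. Later work treats irregular growth [9], an unknown exponent [10] and an unknown input gain [11]. All of these results use consecutive measurements. Xue and Guo [12] bounded the admissible sampling period for continuous-time plants with nonparametric uncertainty of linear growth. To our knowledge, no exact criterion is available for superlinear parametric plants with missing measurements, even for periodic sampling.

Missing measurements create three difficulties. A sample depends nonlinearly on the parameter and on several amplified disturbances. The controller can use an unmeasured step to probe the plant. It can also try to make the parameter errors of different steps cancel, and an impossibility proof must account for every such input sequence.

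We resolve these difficulties for fully actuated, locally expanding power-law systems with a full-rank regressor (Assumption 1). The necessity statements also require definability with $a>4/3$, or scalar monotonicity (Assumption 2). The results are as follows.

1. An explicit recursion gives a necessary and sufficient condition for every schedule with bounded intervals, including boundary cases. It also decides whether any self-triggering rule can stabilize the plant within a communication budget.
2. There is an explicit $H_c$ such that period $H$ works exactly when $H<H_c$. Every schedule with bounded intervals and mean interval below $H_c$ works as well.
3. With at most $m$ samples per window, taking them consecutively is optimal for stabilizability. We find the least $m$ that suffices for windows of every length.

The comparison of logarithmic state size with logarithmic precision, and the adversary that maintains nested parameter intervals, follow [5], [6]. The use of probing goes back to Feldbaum [13]. The new part is the matching upper and lower analysis of an unmeasured interval.

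Section II formulates the problem, and Section III treats estimation across an interval. Section IV proves the criterion and its consequences. Section V gives examples, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\mathcal B(z,R)$ is a closed ball. Logarithms are natural unless a base is shown. The letter $C$ denotes constants that may change between occurrences but do not depend on the trajectory.

## II. Preliminaries and Problem Formulation

Consider
$$
x_{t+1}=F_v(x_t)+u_t+d_t,\qquad F_v(x)=f(x)+g(x)v, \tag{1}
$$
where $x_t,u_t\in\mathbb R^n$, and $f,g$ are known and continuous. The unknown parameter lies in a known compact set $\mathcal V\subset\mathbb R^p$ with nonempty interior. The disturbances lie in a known compact set $\mathcal D$ with $\mathcal B(0,\underline d)\subseteq\mathcal D\subseteq\mathcal B(0,\bar d)$ and $\underline d>0$. This is the model of [1] with an additive input. Constraints and parameter drift are treated in Corollary 3.

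**Assumption 1.** There are $a>1$, $b\in(0,a]$, $c_2\ge c_1>0$, $R_0\ge1$ and $\kappa\in(0,1/2]$ such that, for all $v\in\mathcal V$, $\|z\|\ge R_0$, $y,y'\in\mathcal B(z,\kappa\|z\|)$ and $w\in\mathbb R^p$, we have $\|F_v(z)\|\le c_2\|z\|^a$ and
$$
c_1\|z\|^b\|w\|\le\|g(y)w\|\le c_2\|z\|^b\|w\|, \tag{2}
$$
$$
c_1\|z\|^{a-1}\|y-y'\|\le\|F_v(y)-F_v(y')\|\le c_2\|z\|^{a-1}\|y-y'\|. \tag{3}
$$

In particular, $p\le n$. The next assumption is used only for necessity.

**Assumption 2.** The functions $f,g$ are $C^1$ outside a ball, and one of the following holds:

1. $a>4/3$, and $f,g$ are definable in an o-minimal expansion of the real field.
2. $n=p=1$, and $g(x)>0$ and $F_v'(x)>0$ outside a ball, for all $v\in\mathcal V$.

We enlarge $R_0$ so that these properties hold for $\|x\|>R_0/4$. Functions built from finitely many arithmetic operations, absolute values, real powers, exponentials and logarithms are definable [14]. We need only the following *uniform finiteness* property [15, Ch. 3]. If a set $A\subset\mathbb R^k\times\mathbb R$ is described by a first-order formula in such definable functions, then its fibers $\{s:(\zeta,s)\in A\}$ are unions of a uniformly bounded number of points and intervals.

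**Definition 1 (Controller).** Fix an integer $H_{\max}\ge1$ and let $t_0=0$. At time $t_k$, a *self-triggered controller* chooses $H_k\in\{1,\dots,H_{\max}\}$ and $u_{t_k},\dots,u_{t_k+H_k-1}$ as arbitrary functions of $x_{t_0},\dots,x_{t_k}$. Then $t_{k+1}=t_k+H_k$. The controller is *stabilizing* if $\sup_t\|x_t\|<\infty$ for every initial state, parameter and disturbance sequence.

A fixed schedule $(H_k)$ is *stabilizing* if each of its tails is used by some stabilizing controller. Thus the plant may be started at any triggering instant.

**Definition 2 (Budget).** A *word* is a nonempty finite sequence of intervals, and a *subword* consists of consecutive entries. A *budget* is a nonempty set $\mathcal L$ of words, closed under taking subwords, in which any $w,w'\in\mathcal L$ can be joined into a word $ww''w'\in\mathcal L$. A controller *obeys* $\mathcal L$ if $(H_0,\dots,H_k)\in\mathcal L$ for all $k$ along every trajectory.

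Minimum dwell times and limits on the number of samples per window are budgets.

To state the criterion, put
$$
\theta=b-a+1\le1,\qquad 
\bar r=\begin{cases}b^2/\theta,&\theta>0,\\ \infty,&\theta\le0.\end{cases}
$$
Note that $\bar r>b$. Let $\Psi_H(r)=ba^{H-1}(1-1/r)$ for $r\in(1,\infty]$ and $\Psi_H(r)=0$ for $r\in[0,1]$. Define
$$
\Phi_H(r)=\min\{\bar r,\Psi_H(r)\}. \tag{4}
$$
These maps are continuous and nondecreasing in $r$ and $H$.

**Definition 3 (Resetting word).** A word $(H_1,\dots,H_k)$ is *resetting* if
$$
\Phi_{H_k}\circ\cdots\circ\Phi_{H_1}(\infty)\le1 .
$$

By monotonicity, a word with a resetting subword is resetting.

If $v$ is known, every schedule is stabilizing: apply $-F_v(x_{t_k})$ and then zero inputs. Any obstruction is therefore caused by the need to learn. Our objective is to show that resetting words describe this obstruction exactly.

## III. Parameter Estimation

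Let $\hat{\mathcal V}$ be the feasible solution set (FSS) at a triggering instant, that is, the set of parameters that can explain all samples so far. We describe the situation by two numbers $X$ and $P$:
$$
\|x\|=e^X,\qquad \operatorname{diam}\hat{\mathcal V}\le e^{-P}.
$$
The parametric part of the one-step prediction error is $O(e^{bX-P})$. The variable $r$ in (4) represents the ratio $bX/P$, so $r\le1$ means that this error is bounded.

In this section, $x$ is the current sample and $H$ is the next interval. The inputs are $u_0,\dots,u_{H-1}$ and the subsequent states are $y_1,\dots,y_H=x^+$. The updated FSS is $\hat{\mathcal V}^+$. Fix any $\hat v\in\hat{\mathcal V}$ and a unit vector $\mathbf e\in\mathbb R^n$.

### A. Estimation from the first step of an interval

If the unmeasured states are kept in regions where (3) applies, the final sample can be traced back to the first transition.

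**Lemma 1.** *Under Assumption 1, there is $C_1>0$ with the following property. Suppose that $\|x\|\ge R_0$, that $Y:=bX-P\ge0$, and that either $H=1$ or $bX-\theta Y\ge C_1$. Then there are inputs for which*
$$
\|x^+\|\le e^{a^{H-1}Y+C_1},\qquad \operatorname{diam}\hat{\mathcal V}^+\le e^{-bX+C_1}.
$$

*Proof.* Choose $L\ge R_0$ with $\kappa L\ge2c_2+\bar d$. Set
$$
z_1=Le^Y\mathbf e,\qquad z_{l+1}=L\|z_l\|^a\mathbf e,
$$
and apply $u_0=z_1-F_{\hat v}(x)$ and $u_l=z_{l+1}$ for $l\ge1$. For every $v\in\hat{\mathcal V}$, we have $\|y_1-z_1\|\le c_2e^Y+\bar d\le\kappa\|z_1\|$. Inductively,
$$
\|y_{l+1}-z_{l+1}\|\le2c_2\|z_l\|^a+\bar d\le\kappa\|z_{l+1}\|.
$$
This proves the state bound.

Now take $v,v'\in\hat{\mathcal V}^+$, with trajectories $y_l,y_l'$ ending at $x^+$. Write $\xi=\|v-v'\|$ and $\Delta_l=\|y_l-y_l'\|$, so $\Delta_H=0$. By (2) and (3),
$$
c_1\|z_l\|^{a-1}\Delta_l\le\Delta_{l+1}+c_2\|z_l\|^b\xi+2\bar d,\qquad 1\le l<H .
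$$
Since $\theta\le1$, we have $\|z_l\|^{1-a}\|z_{l+1}\|^\theta\le L^\theta\|z_l\|^\theta$. Backward induction gives $\Delta_l\le C(1+\|z_l\|^\theta\xi)$. The first transition then yields
$$
c_1e^{bX}\xi\le\Delta_1+2\bar d\le C(1+e^{\theta Y}\xi).
$$
If $bX-\theta Y$ is large, the last term can be absorbed on the left. If $H=1$, then $\Delta_1=0$. In both cases $\xi\le Ce^{-bX}$. ∎

### B. Estimation from the last step of an interval

Alternatively, a large input makes the last unmeasured state known to high relative accuracy.

**Lemma 2.** *Suppose that Assumption 1 holds, $\theta>0$ and $H\ge2$. There is $C_2>0$ such that, whenever $\|x\|\le e^X$, $X\ge1$ and $\theta Z\ge C_2X$, there are inputs for which*
$$
\|x^+\|\le e^{bZ+C_2},\qquad \operatorname{diam}\hat{\mathcal V}^+\le e^{-\theta Z+C_2X}.
$$

*Proof.* Let $z=e^Z\mathbf e$. Apply zero inputs, except for $u_{H-2}=z$ and $u_{H-1}=-F_{\hat v}(z)$. The growth bound gives $\|y_{H-1}-z\|\le e^{CX}$. For large $C_2$, this is at most $\kappa\|z\|$, and $\|z\|\ge R_0$. Hence (3) gives
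$$
\|x^+-g(z)(v-\hat v)\|\le c_2e^{(a-1)Z+CX}+\bar d
$$
for every $v\in\hat{\mathcal V}^+$. Both assertions follow from (2) and $b=a-1+\theta$. ∎

As $Z\to\infty$, the ratio guaranteed by Lemma 2 tends to $b^2/\theta$, whatever the length of the interval. This is the origin of the cap $\bar r$ in (4).

## IV. Self-Triggered Adaptive Stabilization

We first combine the two estimators into a controller. We then prove a matching impossibility result, and finally derive the criterion and the optimal schedules.

### A. A stabilizing controller

Suppose that $(H_1,\dots,H_{\bar k})$ is resetting, and let $(H_i,\dots,H_j)$ be a shortest resetting subword of it. Write $X_k=\log\|x_{t_k}\|$. The constants $\mu$ and $X_*$ below are chosen in the proof.

**Algorithm 1: Adaptive control along a resetting word**

1. Apply zero inputs before time $t_i-1$. Choose $u_{t_i-1}$ large enough to guarantee $X_i\ge X_*$.
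2. If $H_i\ge2$ and $\bar r\le ba^{H_i-1}$, use Lemma 2 with $Z=\mu X_i$, and set $P_{i+1}=(\theta\mu-C_2)X_i$. Otherwise, use Lemma 1 with $P=-\log\operatorname{diam}\mathcal V$, and set $P_{i+1}=bX_i-C_1$.
3. For $k>i$, while $bX_k>P_k$, use Lemma 1 and set $P_{k+1}=bX_k-C_1$.
4. Once $bX_k\le P_k$, freeze a point $\hat v$ of the FSS. In this and every later interval, apply $-F_{\hat v}$ of the current sample, followed by zeros.

**Theorem 1.** *Suppose that Assumption 1 holds and that the schedule $(H_k)_{k\ge0}$ has $(H_1,\dots,H_{\bar k})$ resetting. Then Algorithm 1 can be tuned so that, for some constants $C,\gamma,\bar R\ge1$, every trajectory satisfies*
$$
\|x_t\|+\|u_t\|\le C(1+\|x_0\|)^\gamma\quad(t\ge0),\qquad 
\|x_t\|\le\bar R\quad(t>t_{\bar k+2}).
$$

*Proof.* Let $r_i=\infty$ and $r_{k+1}=\Phi_{H_k}(r_k)$. For $i<k\le j$, we have $r_{k+1}=\Psi_{H_k}(r_k)$. Otherwise $r_{k+1}=\bar r=\Phi_{H_k}(\infty)$, and $(H_k,\dots,H_j)$ would be a shorter resetting word. Moreover, $\Psi_{H_{j+1}}(r_{j+1})=0$. By continuity, there is $\eta>0$ such that the sequence
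$$
q_{i+1}=r_{i+1}+\eta,\qquad q_{k+1}=\Psi_{H_k}(q_k)+\eta
$$
satisfies $q_{j+2}\le1$.

Step 1 is possible because $i\ge1$ and the zero-input state at $t_i$ has a known bound, polynomial in $1+\|x_0\|$. We take an input whose norm is this bound plus $e^{X_*}$.

In the first branch of Step 2, $r_{i+1}=\bar r$. For large $\mu$ and $X_*\ge1$, Lemma 2 gives $bX_{i+1}\le q_{i+1}P_{i+1}$.

In the second branch, $r_{i+1}=ba^{H_i-1}$. Here either $H_i=1$ or $\theta<1$, since $\theta=1$ and $H_i\ge2$ would imply $\bar r=b^2\le ba^{H_i-1}$. As $bX-\theta Y=(1-\theta)bX+\theta P$, Lemma 1 applies when $X_*$ is large, and it gives the same inequality. In both branches, $P_{i+1}\to\infty$ uniformly as $X_*\to\infty$.

During Step 3, $P_{k+1}\ge P_k-C_1$. Thus all $P_k$ with $k\le j+2$ can be made as large as desired. Lemma 1 applies because $bX_k-\theta(bX_k-P_k)\ge P_k$. If $bX_k\le q_kP_k$, then for large $X_*$,
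$$
\frac{bX_{k+1}}{P_{k+1}}\le
\frac{bX_k\,\Psi_{H_k}(bX_k/P_k)+bC_1}{bX_k-C_1}\le q_{k+1}.
$$
Hence Step 4 begins by index $j+2$, with a precision $P$ that is as large as desired.

In Step 4, $\|x\|^b\le e^P$ and $P\ge0$ imply $\|g(x)(v-\hat v)\|\le C$. All subsequent states of that interval are therefore bounded by a constant $\bar R$ depending only on the plant and $H_{\max}$. Taking $X_*$ so large that $e^P\ge\bar R^b$ makes this argument repeat forever.

Finally, at most $\bar k+2$ intervals precede Step 4. The explicit inputs in Lemmas 1 and 2, and the resulting states, are polynomially bounded in the current sample. This proves the first estimate. ∎

### B. An impossibility result

Assumptions 1 and 2 hold throughout this subsection. We restrict the parameter to a segment $v^0+s\omega$ in $\mathcal V$, where $\|\omega\|=1$, and write $F_s$. If $p=1$, take $\omega=1$. An interval of values of $s$ is *consistent* if all corresponding parameters lie in the FSS.

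Consider a sample $x$, a consistent interval $I$, and arbitrary choices of $H$ and $u_0,\dots,u_{H-1}$. We use curves of the form
$$
y_1(s)=F_s(x)+u_0,\qquad y_{l+1}(s)=F_s\big(y_l(s)+h_l\big)+u_l, \tag{5}
$$
where the $h_l$ are constant vectors.

**Definition 4 (Tube).** Let $K\ge1$, $Q\ge P\ge0$ and $N\ge0$. A *$K$-tube at step $l$ with exponents $(P,Q,N)$* consists of a compact interval $J\subseteq I$ of length $e^{-P}$ and a $C^1$ curve $y=y_l$ on $J$, of the form (5), with two properties.

- For each $s\in J$, every point of $\mathcal B(y(s),e^N/K)$ is reachable from $x$ at step $l$, with parameter $s$ and admissible disturbances.
- For all $s,s'\in J$,
$$
K^{-1}e^{N+Q}|s-s'|-Ke^N\le\|y(s)-y(s')\|\le Ke^{N+Q}|s-s'|. \tag{6}
$$

In the monotone case of Assumption 2, we also require $y$ to be nondecreasing. The *spread* of the tube is $S=N+Q-P$.

Here $e^N$ is the amplified disturbance and $e^S$ is the size of the tube. A measurement would resolve the parameter to about $e^{-Q}$.

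**Lemma 3.** *Every $K$-tube has a point $z=y(s_0)+h$, with $s_0\in J$ and $\|h\|\le e^N/(2K)$, such that $\log\|z\|\ge S-\log(2K+2K^3)$.*

*Proof.* Let $D$ be the diameter of the set of all such points. Then $e^N\le KD$. Applying (6) to the endpoints of $J$ gives $e^S\le KD+K^2e^N\le(K+K^3)D$. Some point of the set has norm at least $D/2$. ∎

The next lemma is the main step. Put $\bar\rho=\bar r/b>1$.

**Lemma 4.** *For every $K$ there are $K^+$ and $C_K$, depending only on $K$, the plant and $H_{\max}$, with the following property. Suppose that a $K$-tube at step $l<H$ satisfies*
$$
S\ge\rho Q+T,\qquad 0\le\rho\le a^{H_{\max}},\qquad T\ge C_K,\qquad P\ge C_KT .
$$
*Then there is a $K^+$-tube at step $l+1$, on a subinterval of $J$, such that*
$$
S^+\ge\rho^+Q^++aT-C_K,\qquad \rho^+=\min\{a\rho,\bar\rho\}.
$$

*Proof.* Constants in this proof may depend on $K$, but not on $T$. Take $z,s_0,h$ from Lemma 3 and put $Z=\log\|z\|\ge S-C$. For large $C_K$, we have $\|z\|\ge R_0$.

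Let $J'\subseteq J$ be a compact interval containing $s_0$, of length $\eta e^{-P}$, where $\eta\le1/(2K)$ is a small constant. For $s\in J'$, the ball $\mathcal B(y(s)+h,\eta e^N)$ is reachable. It lies within distance $\eta(K+1)e^S$ of $z$, and hence inside $\mathcal B(z,\kappa\|z\|)$.

By (3), $F_s$ is injective on this ball. Invariance of domain, together with (3) on the boundary, shows that the image contains the ball with center $F_s(y(s)+h)$ and radius $c_1\eta e^{N^+}$, where
$$
N^+=N+(a-1)Z .
$$
Thus $y^+(s)=F_s(y(s)+h)+u_l$ has the required reachability property on $J'$.

We shall find a compact subinterval of $J'$, of length $e^{-P-\ell}$, on which $y^+$ satisfies (6) with $K^+$, $N^+$ and some exponent $Q'\ge P$. We then set
$$
P^+=P+\ell,\qquad Q^+=\max\{Q',P^+\}.
$$
Raising $Q'$ to $P^+$ preserves the upper bound in (6) and makes the lower bound nonpositive. Since $Q'\le Q^+\le Q'+\ell$,
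$$
S^+-\rho^+Q^+\ge\Gamma(Q')-(1+\rho^+)\ell,\qquad 
\Gamma(q):=N^++q-P-\rho^+q. \tag{7}
$$
The function $\Gamma$ is affine, and
$$
\Gamma(Q)=S+(a-1)Z-\rho^+Q\ge aT-C. \tag{8}
$$

Decompose $y^+(s)-y^+(s')=A_1+A_2$, where
$$
A_1=F_s(y(s)+h)-F_s(y(s')+h),\qquad A_2=g(y(s')+h)\,\omega\,(s-s').
$$
Put $E=\theta Z-N-Q$ and $\sigma=e^{N^++Q}|s-s'|$. By (2), (3) and (6),
$$
\frac{c_1}{K}\sigma-c_1Ke^{N^+}\le\|A_1\|\le c_2K\sigma,\qquad 
c_1e^E\sigma\le\|A_2\|\le c_2e^E\sigma .
$$
Let $E_0=\log(2Kc_2/c_1)$. For large $C_K$ we have $Q>E_0$, so $E>-E_0$ can occur only when $\theta>0$.

*Case 1: $E\le-E_0$.* Here $\|A_2\|\le c_1\sigma/(2K)$. Hence (6) holds on $J'$ with $Q'=Q$ and $\ell=\log(1/\eta)$. The conclusion follows from (7) and (8).

*Case 2: $E\ge E_0$ (probing).* Here $\|A_1\|\le\|A_2\|/2$. Hence (6) holds on $J'$ with $Q'=Q+E$ and the same $\ell$. Since $0<\theta\le1$, we have $Z=(N+Q+E)/\theta\ge S+E/\theta$. Using $1+(a-1)/\theta=\bar\rho$, we obtain
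$$
\Gamma(Q+E)\ge aS+\bar\rho E-\rho^+(Q+E)\ge aT .
$$

*Case 3: $|E|<E_0$ (possible cancellation).* In the monotone case, $A_1,A_2\ge0$ for $s>s'$, whatever the value of $E$. Thus $y^+$ is nondecreasing, no cancellation occurs, and we conclude as in Case 1.

Now consider the definable case, in which $a>4/3$. On $J'$,
$$
\|\dot y^+\|_\infty\le\Lambda:=c_2(K+e^{E_0})e^{N^++Q}.
$$
Let $j_*=\lfloor Q-P\rfloor$. For $0\le j<j_*$, define
$$
J_j=\{s\in J':e^{-j-1}\Lambda<\|\dot y^+(s)\|_\infty\le e^{-j}\Lambda\},
$$
and let $J_{j_*}$ be the rest of $J'$. Since $\sum_{j\ge0}(j+1)^{-2}<2$, some $J_j$ has measure at least $|J'|/(2(j+1)^2)$.

Cover this set by $2n$ subsets, according to the coordinate of $\dot y^+$ that attains the maximum norm and its sign. These subsets are fibers of finitely many definable families. The parameters of the families are $x$, the inputs, the shifts in (5), the two thresholds and the endpoints of $J'$. By uniform finiteness, one subset contains a compact interval of length $e^{-P-\ell}$ with
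$$
\ell\le2\log(j+1)+C. \tag{9}
$$
On this interval, (6) holds with $Q'=Q-j$. The upper bound follows from the bound on the derivative. For $j<j_*$, the lower bound follows by integrating the selected coordinate. For $j=j_*$, it is nonpositive when $K^+\ge2$, because $Q'<P+1$.

It remains to compensate for the loss (9). From $\rho\le S/Q$ and $P\le Q$,
$$
\rho P\le\frac{NP}{Q}+\frac{P(Q-P)}{Q}\le N+\frac Q4 .
$$
Also $Z\ge\theta Z\ge N+Q-E_0$. With $\varepsilon=3a/4-1>0$, it follows that
$$
\Gamma(P)\ge aN+(a-1)Q-a\rho P-C\ge\varepsilon Q-C .
$$
If $C_K\ge a/\varepsilon$, then $\varepsilon P\ge aT$, and so $\Gamma(P)\ge aT+\varepsilon(Q-P)-C$. Interpolating between this bound and (8) gives
$$
\Gamma(Q-j)\ge aT+\varepsilon j-C .
$$
The quantity $\varepsilon j-2(1+\rho^+)\log(j+1)$ is bounded below uniformly in $j$ and $\rho$. Therefore (7) and (9) complete the proof. ∎

**Lemma 5.** *Let $r_{\max}=ba^{H_{\max}-1}$. There are $T,P_*>0$ with the following property. Suppose that $I$ is a consistent compact interval of length $e^{-P}$, and that*
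$$
P\ge P_*,\qquad 1<r\le r_{\max},\qquad b\log\|x\|\ge r(P+T).
$$
*If $r^+=\Phi_H(r)>1$, then, whatever the inputs, there are a next sample $x^+$ and a compact interval $I^+\subseteq I$ consistent with it, of length $e^{-P^+}$, such that*
$$
P^+\ge P+1,\qquad b\log\|x^+\|\ge r^+(P^++T).
$$

*Proof.* For large $P_*$, we have $\|x\|\ge R_0$. By (2), the curve $y_1$ on $I$ is a $K_1$-tube with $K_1=\max\{1,c_2,1/c_1,1/\underline d\}$, $Q=b\log\|x\|$ and $N=0$. Its spread satisfies
$$
S=Q-P\ge(1-1/r)Q+T .
$$
Apply Lemma 4 a total of $H-1$ times. The successive tube constants do not depend on $T$ or $P_*$. For large $T$, the successive slack terms lie in $[T,a^{H_{\max}}T]$. All hypotheses therefore hold once $P_*$ is large relative to $T$.

We obtain a $K$-tube at step $H$, with $K$ bounded and $Q\ge P$, such that
$$
S\ge\min\{a^{H-1}(1-1/r),\bar\rho\}\,Q+a^{H-1}T-C=\frac{r^+}{b}Q+a^{H-1}T-C .
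$$
Let $x^+=y(s_0)+h$ be the point given by Lemma 3. Let $I^+$ be a compact subinterval of the tube's interval that contains $s_0$ and has length $e^{-Q}/(3K^2)$. By (6), $\|x^+-y(s)\|\le e^N/K$ for all $s\in I^+$, so $I^+$ is consistent. Moreover, $P^+=Q+\log(3K^2)\ge P+1$, and
$$
b\log\|x^+\|\ge r^+P^++ba^{H-1}T-C,
$$
where $C$ is independent of $T$. Finally,
$$
ba^{H-1}\ge\frac{r^+}{1-1/r}\ge r^++\frac1{r_{\max}}.
$$
It suffices to take $T\ge Cr_{\max}$. ∎

**Theorem 2.** *Under Assumptions 1 and 2, there is $R_1<\infty$ with the following property. Consider any self-triggered controller for which $(H_{\max},H_0,\dots,H_k)$ is never resetting, for any $k$ and along any trajectory. For every $\|x_0\|\ge R_1$, some parameter and disturbance sequence give $\|x_{t_k}\|\to\infty$.*

*Proof.* Put $r_0=\Phi_{H_{\max}}(\infty)$ and $r_{k+1}=\Phi_{H_k}(r_k)$. By hypothesis, $r_k\in(1,r_{\max}]$ along every trajectory. Enlarge $P_*$ so that the parameter segment contains a compact interval $I_0$ of length $e^{-P_*}$. Define $R_1$ by $b\log R_1=r_{\max}(P_*+T)$.

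Answer each decision of the controller by Lemma 5. This gives nested compact intervals $I_k$ and samples with $b\log\|x_{t_k}\|\ge P_*+k$. Any $s\in\bigcap_kI_k$ explains each transition between samples with admissible disturbances. Concatenating these disturbances gives the required trajectory. ∎

**Remark 1.** The proof uses (2) only in the direction $\omega$. In the definable case, Theorem 2 therefore also holds for any number of parameters if (2) is assumed in just one direction.

### C. The exact criterion and optimal schedules

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

1. *A schedule is stabilizing if and only if each of its tails contains a resetting word.*
2. *A stabilizing self-triggered controller obeying a budget $\mathcal L$ exists if and only if $\mathcal L$ contains a resetting word. In that case, one exists whose schedule is fixed in advance.*

*The sufficiency statements need only Assumption 1.*

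*Proof.* 1) If the tail starting at $j+1$ contains a resetting word, then Theorem 1 applies to the tail starting at $j$. Conversely, suppose that the tail starting at $j$ contains none. Replacing $H_j$ by $H_{\max}$ cannot create one. Theorem 2 then excludes a stabilizing controller for the tail starting at $j+1$.

2) If $w\in\mathcal L$ is resetting, joining copies of $w$ gives an admissible schedule to which Theorem 1 applies. Conversely, suppose that $\mathcal L$ contains no resetting word. By Definition 2, every $w\in\mathcal L$ has an extension $(H,w)\in\mathcal L$. Hence $(H_{\max},w)$ is not resetting, and Theorem 2 applies. ∎

Define
$$
\beta=\inf_{1<r\le\bar r}\frac{r^2}{r-1}=
\begin{cases}4,&\bar r\ge2,\\ \bar r^2/(\bar r-1),&1<\bar r<2,\\ \infty,&\bar r\le1,\end{cases}
\qquad H_c=1+\log_a\frac{\beta}{b}.
$$

**Corollary 1 (Periodic sampling is worst).** *Under Assumptions 1 and 2, the constant schedule $H_k\equiv H$ is stabilizing if and only if $H<H_c$. Every schedule with $\liminf_k t_k/k<H_c$ is stabilizing.*

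*Proof.* If $\bar r\le1$, every word is resetting. Assume $\bar r>1$. If $H\ge H_c$, then $r=\min\{2,\bar r\}$ satisfies $\Phi_H(r)\ge r>1$. The constant schedule then has no resetting word.

Now suppose that some tail of an arbitrary schedule has no resetting word. After its first step, the orbit of $\infty$ along this tail satisfies $1<r_k\le\min\{\bar r,r_{\max}\}$. By (4),
$$
ba^{H_k-1}\ge\frac{r_{k+1}r_k}{r_k-1}\ge\beta\,\frac{r_{k+1}}{r_k}.
$$
Taking logarithms and averaging gives $\liminf_k t_k/k\ge H_c$. Both assertions follow from Theorem 3. ∎

Next, allow at most $m$ samples in any $W>m$ consecutive time steps. Equivalently, any $m$ consecutive intervals must sum to at least $W$. Put $G=W-m+1$ and take $H_{\max}\ge G$. This is a budget, since any two admissible words can be joined through $G$. The *burst schedule* repeats the word $(G,1,\dots,1)$ of length $m$.

**Corollary 2 (Bursts are best).** *Under Assumptions 1 and 2, a stabilizing controller obeying this budget exists if and only if the burst schedule is stabilizing. Let*
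$$
m_*=\inf\{m\ge1:\Phi_1^{\,m-1}(\bar r)\le1\},
$$
*where the power denotes iteration. Then $m_*<\infty$ exactly when $b<4$. If $m\ge m_*$, stabilization is possible for every $W$. If $m<m_*$, it is impossible for all sufficiently large $W$.*

*Proof.* If $b\ge4$, then $\Phi_H(2)\ge2$ for all $H$. No word is resetting, $m_*=\infty$, and all assertions follow. Assume now that $b<4$. Then $\Phi_1(r)\le r$ for all $r$. Also $H_c>1$, so a word of ones is resetting and $m_*<\infty$.

Suppose that the burst schedule is not stabilizing. By periodicity, it contains no resetting word. The iterates of $\Phi_G\circ\Phi_1^{m-1}$ from $\infty$ decrease to a fixed point $r^*\ge1$. Since $\Phi_G$ vanishes on $[0,1]$, we have $r_\circ:=\Phi_1^{m-1}(r^*)>1$. Consider any word with entries in $\{1,G\}$ and no $m$ consecutive ones. The orbit of $r^*$ along it is at least $r^*$ after each $G$, and at least $r_\circ$ throughout.

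We reduce an arbitrary admissible word to this case by systematic randomized rounding. Put
$$
\lambda_k=\min\Big\{1,\frac{H_k-1}{G-1}\Big\},\qquad \Sigma_k=\sum_{i\le k}\lambda_i.
$$
Any $m$ consecutive $\lambda_k$ sum to at least one. Let $U$ be uniform on $[0,1)$. Set $\tilde H_k=G$ if $(U+\Sigma_{k-1},U+\Sigma_k]$ contains an integer, and $\tilde H_k=1$ otherwise. The rounded word has no $m$ consecutive ones, and $\mathbb E\tilde H_k\le H_k$.

For real $H\ge1$ and $\zeta>0$, the function
$$
\log\Phi_H(e^\zeta)=\min\{\log\bar r,\ \log b+(H-1)\log a+\log(1-e^{-\zeta})\}
$$
is jointly concave and nondecreasing. Let $r_k$ and $\tilde r_k$ be the orbits of $r^*$ along the original and rounded words. Jensen's inequality and induction give
$$
\log r_k\ge\mathbb E\log\tilde r_k\ge\log r_\circ>0 .
$$
Thus no admissible word is resetting, and Theorem 3 proves the first assertion.

If $m\ge m_*$, then $(G,1,\dots,1)$ is resetting because $\Phi_G(\infty)\le\bar r$. If $m<m_*$, continuity gives a finite $\tilde r\le\bar r$ with $\Phi_1^{m-1}(\tilde r)>1$. For large $G$, we have $\Phi_G(\Phi_1^{m-1}(\tilde r))\ge\tilde r$, so the burst schedule has no resetting word. ∎

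Finally, we return to hard constraints and slowly varying parameters, as considered in [1].

**Corollary 3 (Constraints and drift).** *Suppose that Assumptions 1 and 2 hold and that the schedule repeats a fixed word. Impose $\|x_t\|,\|u_t\|\le M$, and allow $v_t\in\mathcal V$ with $\|v_{t+1}-v_t\|\le\delta$.*

*If the schedule contains a resetting word, there are $c,\gamma>0$ such that, for large $M$ and small $\delta$, the constraints can be met robustly for all time whenever*
$$
\|x_0\|\le R:=c\min\{M,\delta^{-1/b}\}^{1/\gamma}.
$$
*Otherwise, they cannot be met robustly from any $\|x_0\|\ge R_1$, for any $M$ and $\delta\ge0$.*

*Proof.* Apply Theorem 1 with the disturbance set $\mathcal D+\mathcal B(0,1)$. Restart its controller from the prior $\mathcal V$ every $\tau$ steps, where $\tau>t_{\bar k+2}$ is a multiple of the duration of the repeated word. Put $M'=C(2R)^\gamma$. For small $c$, we have $M'\le M$. For small $c$ and $\delta$, we also have $\tau\delta\sup_{\|x\|\le M'}\|g(x)\|\le1$. For large $M$ and small $\delta$, we have $R\ge\bar R$.

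Consider a cycle starting in $\mathcal B(0,R)$. While $\|x_t\|\le M'$, the drift since the start of the cycle acts as an extra disturbance of norm at most one. By induction on $t$ and Theorem 1, states and inputs remain bounded by $M'$. The cycle ends in $\mathcal B(0,\bar R)\subseteq\mathcal B(0,R)$, so the argument repeats.

If the schedule contains no resetting word, periodicity shows that each initial word has a nonresetting extension to the left. Theorem 2 then applies, with a constant parameter. ∎

## V. Illustrative Example

Consider first
$$
x_{t+1}=vx_t^2+u_t+d_t,\qquad v\in[1,2].
$$
Here $a=b=2$ and $\Phi_H(r)=\min\{4,2^H(1-1/r)\}$ for $r>1$. Since $H_c=2$, no controller that samples every second step is stabilizing. The schedule $(3,1,3,1,\dots)$ has the same average rate. It is stabilizing, because its orbit is
$$
\infty\to4\to\tfrac32\to\tfrac83\to\tfrac54\to\tfrac85\to\tfrac34 .
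$$
On the other hand, $\Phi_4(3/2)=4$. By Corollary 2, two samples per window suffice exactly when $W\le4$. Since $\Phi_1^2(4)=2/3$, three samples suffice for a window of any length.

For $F_v(x)=x^3+vx$, we have $a=3$ and $b=1$. Period $H$ is stabilizing exactly when $H\le2$, although the uncertain term grows only linearly. Here $m_*=2$.

Finally, consider $F_v(x)=(\operatorname{sgn}x+v)|x|^b$ with $|v|\le1/2$. It satisfies both assumptions for every $a=b>1$. By Corollary 1, period $H$ is stabilizing exactly when $b<b_H$, where
$$
b_H=4^{1/H}\quad(H\le4),\qquad b_H^{\,H-4}(b_H^2-1)=1\quad(H\ge4).
$$

**Table I. Critical exponents under periodic sampling**

| $H$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $b_H$ | 4 | 2 | 1.5874 | 1.4142 | 1.3247 | 1.2720 |
| $4^{1/H}$ | 4 | 2 | 1.5874 | 1.4142 | 1.3195 | 1.2599 |

The value $b_1=4$ is the classical threshold of [5], [6]. For $H\ge5$, the cap produced by probing raises the threshold strictly above $4^{1/H}$.

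The next two remarks show that neither (3) nor Assumption 2 can simply be dropped.

**Remark 2.** Let $F_v(x)=|x|^a(v+2\sin2\pi x)$, $\mathcal V=[0,1]$ and $\mathcal D=[-1,1]$. This plant has the growth bounds of Assumption 1 with $b=a$, but violates (3). For every $v$ and $y$,
$$
F_v([y-1,y+1])\supseteq[-|y|^a,|y|^a].
$$
A consistent interval of length $4^{-k}$ has an outer quarter on which $|F_v(x_{t_k})+u_{t_k}|\ge w:=|x_{t_k}|^a4^{-k-1}$. If $w\ge1$ and $H_k\ge2$, repeated use of the inclusion gives a next sample of magnitude at least $w^a$ that is consistent with this whole quarter. Hence $X_{k+1}\ge a^2X_k-a(k+1)\log4$, which diverges for large $X_0$. For every $a>1$, no controller with all $H_k\ge2$ is stabilizing.

**Remark 3.** Let $F_v(x)=v|x|^a$, $\mathcal V=[1,2]$, $a=1.28$ and $H_k\equiv6$. Assumption 2 fails. By Table I there is no resetting word, yet this schedule is stabilizing.

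Since $\bar r=a^2<2$, Lemma 2 achieves $|x|^a\le e^{2P}$ with $P$ arbitrarily large. Freeze $\hat v$. In each later interval, put $z=-a\hat v|x|^a$ and apply $u_0=z-\hat v|x|^a$, then $u_1=-\hat v|z|^a$, and then zeros. The first-order parameter errors cancel, so for large $|x|$,
$$
v|y_1|^a=\hat v|z|^a\big(1+O(e^{-2P}+|z|^{-1})\big).
$$
Consequently $|x^+|\le C(1+|x|)^{a^5(a-1)}$ whenever $|x|^a\le e^{2P}$. Since $a^5(a-1)<1$, this set of samples is invariant for large $P$.

## VI. Conclusion

For systems satisfying Assumptions 1 and 2, the recursion (4) decides whether adaptive stabilization is possible under a given schedule or communication budget. The answer depends on the plant only through two growth exponents. Periodic sampling is the least favorable use of a given average rate. Under a window budget, bursts are optimal, and their length determines whether arbitrarily low rates are possible. Underactuated plants, sufficiency for rank-deficient regressors, and the exact criterion for general plants with $a\le4/3$ are not settled here.
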